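\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimax Theorems and D.C. Decompositions for Smooth Functions\\ Characterize 2-Convexifiable Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thieu and Yen proved a minimax theorem for $J(x+y)-\frac L2\|y\|^2$, where $J$ is a possibly nonconvex function on a Hilbert space with an $L$-Lipschitzian gradient. We determine the Banach spaces in which a theorem of this kind holds, even if the quadratic term may be replaced by any continuous function depending on $J$. They are the spaces having an equivalent norm with modulus of convexity of power type~2. We prove that these are also exactly the spaces on which every real function with Lipschitzian derivative is a difference of continuous convex functions. Every other Banach space carries a $C^2$ function that has no such decomposition on any ball. As a consequence, the problem of Ricceri studied by Thieu and Yen is settled in every Banach space.
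\end{abstract}

\section{Introduction}\label{Sect-1}

Since von Neumann's work on two-person games~\cite{vN}, much effort has gone into finding conditions on a function $f:X\times Y\to\R$ under which
\begin{equation}\label{minimax}
\sup_{y\in Y}\,\inf_{x\in X}f(x,y)=\inf_{x\in X}\,\sup_{y\in Y}f(x,y).
\end{equation}
The left-hand side never exceeds the right-hand side. The two agree when $f$ has a \textit{saddle point}, that is, a pair $(\bar x,\bar y)\in X\times Y$ with $f(\bar x,y)\le f(\bar x,\bar y)\le f(x,\bar y)$ for all $x\in X$ and $y\in Y$.

\medskip
Classical results, such as Sion's theorem~\cite{Sion}, require some form of convexity in $x$. In its absence, the failure of~\eqref{minimax} is also of interest, since a strict minimax inequality can be used to produce several global minima; see Ricceri~\cite{Ricceri}. As reported in~\cite{TY}, Ricceri posed the following problem for the Euclidean space $X=\R^n$. It makes sense in any real Banach space. We call a function $C^{1,1}$ if its Fr\'echet derivative exists and is Lipschitzian on the whole space.

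\medskip
\noindent\textbf{Problem 1:} \textit{Are there a function $J:X\to\R$ and a nonempty convex set $Y\subset X$ such that
\begin{itemize}
\item[\rm(a)] $J(x)\to+\infty$ as $\|x\|\to+\infty$;
\item[\rm(b)] $J$ is $C^{1,1}$, and $J'$ has Lipschitz constant $L$;
\item[\rm(c)] the equality~\eqref{minimax} fails for $f(x,y)=J(x+y)-\frac L2\|y\|^2$?
\end{itemize}}

Thieu and Yen~\cite{TY} showed that the answer is negative. More generally, they proved that this $f$ has a saddle point whenever $X$ is a Hilbert space, $Y$ is closed and convex, and $J$ satisfies~(b) and attains its infimum. Their proof rests on the convexity of $\frac L2\|\cdot\|^2-J(x+\cdot)$.

\medskip
In a general Banach space there is no reason to insist on the squared norm. We call a continuous function $\psi:X\to\R$ a \textit{minimax penalty} for $J$ if~\eqref{minimax} holds for
\begin{equation}\label{payoff}
f(x,y)=J(x+y)-\psi(y)
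\end{equation}
and every nonempty closed convex set $Y\subset X$. No convexity or growth condition is imposed on $\psi$. Recall also that a function is \textit{d.c.} on a convex set if it is a difference of two continuous convex functions there. The theorem of Thieu and Yen and its proof lead to two questions.

\medskip
\noindent\textbf{Problem 2:} \textit{In which Banach spaces does every $C^{1,1}$ function that attains its infimum have a minimax penalty?}

\medskip
\noindent\textbf{Problem 3:} \textit{In which Banach spaces is every real-valued $C^{1,1}$ function d.c.?}

\medskip
Problem~3 has been studied in its own right. Call $X$ \textit{2-convexifiable} if it has an equivalent norm whose modulus of convexity satisfies $\delta(t)\ge ct^2$ for some $c>0$. Duda, Vesel\'y and Zaj\'i\v cek~\cite[Theorem~11]{DVZ} proved that this condition is sufficient. They also obtained a converse for mappings with values in \textit{arbitrary} normed spaces, where quadratic mappings serve as tests. Quadratic tests do not suffice for real functions: on $\ell_p$ with $p>2$ all continuous quadratic forms are d.c., whereas Zelen\'y~\cite{Zeleny} constructed a $C^{1,1}$ function that is not. Kalton, Konyagin and Vesel\'y~\cite{KKV} named the property in Problem~3 (Cdc). They showed that it passes to quotients, and that an infinite-dimensional $L_p$ space has it exactly when $1<p\le2$. To our knowledge, no characterization of (Cdc) was available. Two related characterizations concern other properties: Cepedello Boiso~\cite{Cepedello} described superreflexivity through d.c. approximation of Lipschitz functions, and Wang~\cite{Wang} described martingale type~2 through second-order differentiability of convex functions.

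\medskip
We prove that the answer to both Problem~2 and Problem~3 is the class of 2-convexifiable spaces. In every other space, a single $C^2$ function has no minimax penalty and is d.c. on no ball. The difficulty is that a general Banach space has no smooth norm and no smooth bump function to start from. We build the function from countably many linear functionals. Each acts at its own scale and on its own region, so that the second derivatives do not accumulate. A penalty or a d.c. decomposition would nevertheless have to compensate for all of them, and this would produce a uniformly convex norm of power type~2. We then deduce the answer to Problem~1 in every Banach space.

\medskip
Section~\ref{Sect-2} contains the theorems and their proofs. In Section~\ref{Sect-3} we use the spaces $L_p$ to examine their sharpness. Section~\ref{Sect-4} records some consequences and a remaining question.

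\section{Main Results}\label{Sect-2}

Throughout, $X\ne\{0\}$ is a real Banach space, $B_Z$ is the closed unit ball of a subspace $Z$, and segments are closed and bounded. We write
$$\Delta^2G(y;h):=G(y+h)+G(y-h)-2G(y).$$
Two remarks will be used repeatedly.

\begin{remark}\label{rem1}
By Bynum's theorem~\cite{Bynum} (see also~\cite{BCL}) and a rescaling, $X$ is 2-convexifiable if and only if it has an equivalent norm $N$ such that
\begin{equation}\label{N}
N(y+h)^2+N(y-h)^2-2N(y)^2\ge2\|h\|^2\quad\text{for all }y,h\in X.
\end{equation}
In particular, the property passes to closed subspaces and finite direct sums. It implies reflexivity. In a Hilbert space one can take $N=\|\cdot\|$.
\end{remark}

\begin{remark}\label{rem2}
Suppose that $J\ge0$, $J(0)=0$, and
\begin{equation}\label{stable}
J(u_n)\to0\quad\Longrightarrow\quad\liminf_{n\to\infty}J(u_n+k)\ge J(k)\quad\text{for all }k\in X.
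\end{equation}
If~\eqref{minimax} holds for the function~\eqref{payoff} and $\bar y$ minimizes $\psi$ on $Y$, then
\begin{equation}\label{growth}
\psi(y)-\psi(\bar y)\ge J(y-\bar y)\quad\text{for all }y\in Y.
\end{equation}
Indeed, the left-hand side of~\eqref{minimax} equals $-\psi(\bar y)$. So there are $x_n\in X$ with $J(x_n+y)\le\psi(y)-\psi(\bar y)+1/n$ for all $y\in Y$. Now apply~\eqref{stable} to $u_n=x_n+\bar y$ and $k=y-\bar y$.
\end{remark}

Our main theorem solves Problems~2 and~3.

\begin{theorem}\label{thm1}
For a Banach space $X$, the following assertions are equivalent:
\begin{itemize}
\item[\rm(i)] $X$ is 2-convexifiable.
\item[\rm(ii)] There is an equivalent norm $N$ such that $\frac L2N^2-\gamma$ is a minimax penalty for $J$ whenever $J$ is $C^{1,1}$, $L>0$ is a Lipschitz constant of $J'$, and $\gamma:X\to\R$ is concave and continuous.
\item[\rm(iii)] Every $C^{1,1}$ function on $X$ that attains its infimum has a minimax penalty.
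\item[\rm(iv)] Every $C^{1,1}$ function on $X$ is d.c. on $X$.
\item[\rm(v)] Every $C^2$ function on $X$ is d.c. on a neighborhood of each point.
\end{itemize}
If they hold, every equivalent norm satisfying~\eqref{N} can be used in~{\rm(ii)}, and saddle points exist whenever $J$ attains its infimum.

If they fail, there is a $C^2$ function $J:X\to[0,+\infty)$, with $J(0)=0$ and with $J''$ bounded and uniformly continuous, that has both of the following properties:
\begin{itemize}
\item[\rm(A)] For every continuous $\psi:X\to\R$ there is a segment $Y\subset X$ with
$$\sup_{y\in Y}\,\inf_{x\in X}\big(J(x+y)-\psi(y)\big)<\inf_{x\in X}\,\sup_{y\in Y}\big(J(x+y)-\psi(y)\big).$$
\item[\rm(B)] $J$ is not d.c. on any open ball.
\end{itemize}
For separable $X$, one can arrange that $0$ is the only minimizer of this function.
\end{theorem}

\noindent{\it Proof.} Assume~(i) and let $N$ satisfy~\eqref{N}. We first adapt the argument of~\cite{TY}. Let $J,L,\gamma$ be as in~(ii), put $\psi=\frac L2N^2-\gamma$, and let $Y$ be nonempty, closed and convex. Fix any $u\in X$. The function $\phi=\psi-J'(u)$ is convex and continuous, and it is coercive because $-\gamma$ has a continuous affine minorant. By reflexivity it has a minimizer $\bar y$ on $Y$. For $y\in Y$, the function
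$$t\mapsto\phi\big(\bar y+t(y-\bar y)\big)-\tfrac L2t^2\|y-\bar y\|^2$$
is convex by~\eqref{N}, and its right derivative at $0$ is nonnegative. Hence $\phi(y)-\phi(\bar y)\ge\frac L2\|y-\bar y\|^2$. With $\bar x=u-\bar y$ we obtain
$$J(\bar x+y)\le J(u)+J'(u)(y-\bar y)+\tfrac L2\|y-\bar y\|^2\le J(u)+\psi(y)-\psi(\bar y).$$
Thus $\sup_{y\in Y}f(\bar x,y)=f(\bar x,\bar y)\le J(u)-\inf_Y\psi$. As $u$ is arbitrary, the right-hand side of~\eqref{minimax} is at most $\inf_XJ-\inf_Y\psi$, which is the left-hand side. If $u$ minimizes $J$, then $(\bar x,\bar y)$ is a saddle point. This proves~(ii), and hence~(iii).

Assertions~(iv) and~(v) follow as in~\cite{DVZ}. On an open convex set where $J'$ is $L$-Lipschitzian one has $|\Delta^2J(y;h)|\le L\|h\|^2$, so $J+\frac L2N^2$ is convex there.

\medskip
A function as in the last part of the theorem contradicts each of (ii)--(v). It remains to construct one, assuming from now on that \textit{$X$ is not 2-convexifiable}. Fix $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=e^*(e)=1$, and put $H=\ker e^*$. The first step produces finite test configurations, which play the role of the finite martingales in Pisier's renorming theorem~\cite{Pisier}.

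\smallskip
\noindent{\sc Claim 1.} \textit{There are a partition of the positive integers into consecutive finite blocks $I_1,I_2,\dots$ and vectors $y_j,h_j\in H$, with $h_j\ne0$ and $y_j\pm h_j\in B_H$, having the following property. Put $\eps_j=2^{-m}$ for $j\in I_m$. Then there do not exist a bounded function $G:B_H\to\R$ and a constant $c>0$ such that}
\begin{equation}\label{test}
\Delta^2G(y_j;h_j)\ge c\,\eps_j\|h_j\|^2\quad\textit{for all sufficiently large }j.
\end{equation}

We first show that no bounded $G:B_H\to\R$ satisfies
\begin{equation}\label{strong}
\Delta^2G(y;h)\ge\|h\|^2
\end{equation}
for all pairs $(y,h)$ with $y\pm h\in B_H$. This passage from functions to norms is standard; compare~\cite{BGHV}. Suppose that $G$ does. Replacing it by $\frac12(G(y)+G(-y))-G(0)$, we may assume that $G$ is even and $G(0)=0$. Then $G(h)\ge\frac12\|h\|^2$. Being bounded and midpoint convex, $G$ is convex and Lipschitzian on $\frac12B_H$, with some constant $\Lambda_0\ge1$. Therefore $K=\{G\le\frac1{32}\}\subset\frac14B_H$ is the unit ball of an equivalent norm on $H$. For $u,v\in K$, \eqref{strong} gives
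$$G\Big(\frac{u+v}2\Big)\le\frac1{32}-\frac{\|u-v\|^2}8.$$
So $K$ contains the ball of $H$ with center $\frac{u+v}2$ and radius $\|u-v\|^2/(8\Lambda_0)$. Thus $H$ is 2-convexifiable, and so is $X=H\oplus\R e$, a contradiction.

Now fix $m$. Each pair $(y,h)$ with $h\ne0$ and $y\pm h\in B_H$ defines, through~\eqref{strong}, a closed subset of the compact space $[-4^m,4^m]^{B_H}$. These sets have empty intersection, so finitely many of them do. List the corresponding pairs as $(y_j,h_j)$, $j\in I_m$. If $G$ and $c$ satisfied~\eqref{test}, then for large $m$ the function $2^mG/c$ would belong to this empty intersection. Claim~1 is proved.

\medskip
Composing a norming functional of $h_j$ with the projection $x\mapsto x-e^*(x)e$, we get $h_j^*\in X^*$ with
\begin{equation}\label{functionals}
h_j^*(h_j)=\|h_j\|,\qquad h_j^*(e)=0,\qquad1\le\|h_j^*\|\le2.
\end{equation}
The function $J$ will be a sum $J_1+J_2$, where $J_1$ accounts for~(A) and $J_2$ for~(B). We write $\|g\|_{C^2}=\sup_x\max\{|g(x)|,\|g'(x)\|,\|g''(x)\|\}$.

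\medskip
\noindent\textit{Construction of $J_1$.} Choose $C^\infty$ functions $\chi,\theta:\R\to[0,1]$ such that $\chi(t)=1$ for $|t|\le\frac12$, $\chi(t)=0$ for $|t|\ge1$, $\theta(t)=0$ for $|t|\le2$, and $\theta(t)=1$ for $|t|\ge3$. Put $\delta_0=1$ and
$$A_j(x)=\delta_j^2\,\theta\Big(\frac{h_j^*(x)}{\delta_j}\Big)\prod_{1\le i<j}\chi\Big(\frac{h_i^*(x)}{\delta_i}\Big),$$
where the numbers $\delta_j>0$ are chosen successively so that
\begin{equation}\label{delta}
\delta_j\le\frac{\min\{\delta_{j-1},\|h_j\|\}}j,\qquad\|A_j\|_{C^2}\le4\|\theta''\|_\infty+1.
\end{equation}
This is possible because the product over $i<j$ has bounded derivatives and does not depend on $\delta_j$. All terms of $A_j$, $A_j'$ and $A_j''$, except the one containing $\theta''$, therefore tend to zero uniformly as $\delta_j\to0$.

For $i<j$, the support of $A_i$ lies in $\{|h_i^*|\ge2\delta_i\}$ and that of $A_j$ lies in $\{|h_i^*|\le\delta_i\}$. So the supports are pairwise disjoint. Since $\eps_j\to0$, the series $\sum_j\eps_jA_j$ converges in the norm $\|\cdot\|_{C^2}$.

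Let $E$ be a separable closed subspace containing $e$ and all $y_j,h_j$, with $E=X$ if $X$ is separable. Take a bounded sequence $(x_n^*)$ in $X^*$ that contains every $h_j^*$ and separates the points of $E$. Set
$$Q(x)=\sum_n2^{-n}x_n^*(x)^2,\qquad J_1=Q+\sum_j\eps_jA_j.$$
Each $A_j''$ is Lipschitzian, so $J_1$ is $C^2$ with a bounded, uniformly continuous second derivative. Also $J_1\ge0$, $J_1(0)=0$, and $J_1>0$ on $E\setminus\{0\}$. If $J_1(u_n)\to0$, then $x_i^*(u_n)\to0$ for every $i$. Each term of the series for $J_1(u_n+k)$ then tends to the corresponding term for $J_1(k)$. By Fatou's lemma, $J_1$ satisfies~\eqref{stable}. Finally, by the definition of $A_j$,
\begin{equation}\label{lower}
\|k\|\le\tfrac14\delta_{j-1}\ \text{ and }\ |h_j^*(k)|\ge3\delta_j\quad\Longrightarrow\quad J_1(k)\ge\eps_j\delta_j^2.
\end{equation}

\smallskip
\noindent{\sc Claim 2.} \textit{Let $\psi$ be continuous, and suppose that~\eqref{minimax} holds for $J_1(x+y)-\psi(y)$ and every segment $Y\subset E$. Then, for all $a_-,a_+\in E$ and $w\in[a_-,a_+]$,}
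\begin{equation}\label{quasi}
\psi(w)\le\max\{\psi(a_-),\psi(a_+)\}-\min\{J_1(a_--w),J_1(a_+-w)\}.
\end{equation}

By~\eqref{growth}, $\psi$ has exactly one minimizer on each segment of $E$. Let $w_0$ be its minimizer on $[a_-,a_+]$. By symmetry, assume that $w\in[w_0,a_+]$, and let $w_1$ be the minimizer on $[w,a_+]$. Suppose that $w_1\ne w$. Then $\psi(w_0)\le\psi(w_1)<\psi(w)$. Let $w_2$ be the point of $[w_0,w]$ nearest to $w$ at which $\psi$ takes the value $\psi(w_1)$. The distinct points $w_2$ and $w_1$ both minimize $\psi$ on $[w_2,w_1]$, which is impossible. Hence $w_1=w$, and~\eqref{growth} gives $\psi(a_+)-\psi(w)\ge J_1(a_+-w)$. This proves~\eqref{quasi}.

\smallskip
\noindent{\sc Claim 3.} \textit{The function $J_1$ has property~{\rm(A)}.}

\smallskip
Otherwise some $\psi$ satisfies the hypothesis of Claim~2. We may assume that $\psi(0)=-1$. We turn $\psi$ into a convex function by integrating the Minkowski functionals of its sublevel sets. (Sums of Minkowski functionals of nested sets are a familiar tool in renorming theory; see~\cite{Lancien}.)

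For $t\ge0$, the set $K_t=\{y\in E\mid\psi(y)\le t\}$ is closed, and it is convex by~\eqref{quasi}. All these sets contain a fixed ball $\Lambda^{-1}B_E$. Their Minkowski functionals $p_t$ are therefore $\Lambda$-Lipschitzian, and $p_t(y)$ is nonincreasing in $t$.

By~\eqref{quasi}, $\max\{\psi(\lambda e),\psi(-\lambda e)\}\ge\lambda^2Q(e)-1$. So $\psi$ is unbounded above on the ray $\R_+b$ for some $b\in\{e,-e\}$. It follows that $p_t(b)>0$ for all $t\ge0$. Since $\psi$ is finite, $p_t(b)\to0$ as $t\to+\infty$. Fix $\tau>2$ with $p_{\tau-1}(b)<p_1(b)$. Choose $\eta>0$, and then $0<\rho\le\min\{1,\eta/(4\Lambda)\}$, so that on $V=b+\rho B_E$ we have
\begin{equation}\label{gauges}
p_1-p_{\tau-1}\ge\eta,\qquad\eta\le p_t\le2\Lambda\quad(1\le t\le\tau).
\end{equation}
Define the bounded function
$$P(y)=\int_1^\tau p_t(y)\,dt\qquad(y\in V).$$

Let $k$ be a positive multiple of $h_j$ with
\begin{equation}\label{step}
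12\Lambda\delta_j\le\|k\|\le24\Lambda\delta_j,
\end{equation}
and let $y\pm k\in V$. For $t\in[1,\tau]$ put
$$q_\pm=p_t(y\pm k),\qquad a_\pm=\frac{y\pm k}{q_\pm}\in K_t,\qquad w=\frac{q_+a_++q_-a_-}{q_++q_-}=\frac{2y}{q_++q_-}.$$
A direct computation gives
$$a_\pm-w=\pm\frac{k-\kappa y}{q_\pm},\qquad\text{where }\kappa=\frac{q_+-q_-}{q_++q_-}\text{ satisfies }|\kappa|\le\frac{\Lambda\|k\|}\eta.$$
By~\eqref{functionals}, $h_j^*(k)=\|k\|$ and $|h_j^*(y)|=|h_j^*(y-b)|\le2\rho$. Hence $|\kappa h_j^*(y)|\le\frac12\|k\|$. Using also $\|y\|\le2$, we get
$$|h_j^*(a_\pm-w)|\ge\frac{\|k\|}{4\Lambda}\ge3\delta_j,\qquad\|a_\pm-w\|\le\frac{24\Lambda}\eta\Big(1+\frac{2\Lambda}\eta\Big)\delta_j.$$
By~\eqref{delta}, the last quantity is at most $\frac14\delta_{j-1}$ for all $j\ge j_0$, where $j_0$ does not depend on $y$, $k$ or $t$.

Let $j\ge j_0$ and $\sigma=\eps_j\delta_j^2\le1$. Then~\eqref{lower} and~\eqref{quasi} show that $w\in K_{t-\sigma}$. In other words,
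$$2p_{t-\sigma}(y)\le p_t(y+k)+p_t(y-k).$$
Integrating over $t\in[1,\tau]$ and using~\eqref{gauges} and~\eqref{step}, we obtain
\begin{equation}\label{small}
\Delta^2P(y;k)\ge2\int_{1-\sigma}^1p_t(y)\,dt-2\int_{\tau-\sigma}^\tau p_t(y)\,dt\ge2\eta\sigma\ge c_0\eps_j\|k\|^2,
\end{equation}
where $c_0=2\eta/(24\Lambda)^2$.

For large $j$ we have $\rho\|h_j\|\ge12\Lambda\delta_j$ by~\eqref{delta}. So there is an integer $n\ge1$ such that $k=\rho h_j/n$ satisfies~\eqref{step}. In the identity
$$\Delta^2P(y;nk)=\sum_{|i|<n}(n-|i|)\,\Delta^2P(y+ik;k),$$
the weights add up to $n^2$. Taking $y=b+\rho y_j$ and applying~\eqref{small} to each term yields
$$\Delta^2P(b+\rho y_j;\rho h_j)\ge c_0\rho^2\eps_j\|h_j\|^2.$$
Thus the function $G(u)=P(b+\rho u)$ on $B_H\cap E$, extended by zero to $B_H$, satisfies~\eqref{test}. This contradicts Claim~1 and proves Claim~3.

\medskip
\noindent\textit{Construction of $J_2$.} For each $m$ put $\omega_m=\min_{j\in I_m}\eps_j^2\|h_j\|^2$. Choose $\omega_m$-periodic $C^\infty$ functions $\beta_j:\R\to[0,1]$, $j\in I_m$, that have pairwise disjoint supports and each take the value $1$. Define
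$$W_j(x)=r_j^2\,\beta_j(e^*(x))\Big(1-\cos\frac{h_j^*(x)}{r_j}\Big),\qquad J_2=\sum_j\eps_jW_j,$$
where the numbers $r_j>0$ are chosen successively as follows. Let $M_j$ be a bound for the norm of the third derivative of $\sum_{i<j}\eps_iW_i$. As $r_j\to0$, both $W_j$ and $W_j'$ tend to zero uniformly, and $\sup_x\|W_j''(x)\|\le4+o(1)$. We can therefore require that
\begin{equation}\label{r}
\|W_j\|_{C^2}\le5,\quad r_j\le\frac{\|h_j\|}j,\quad\pi^2M_jr_j\le\eps_j,\quad\sup_x\|W_j'(x)\|\le2^{-j-2}\eps_ir_i\ \text{ for all }i<j.
\end{equation}
Within a block, the $W_j$ have disjoint supports. Hence the sum of $\eps_jW_j$ over any part of $I_m$ has $C^2$ norm at most $5\cdot2^{-m}$. So $J_2$ is $C^2$ with a bounded, uniformly continuous second derivative. Also $J_2\ge0$ and $J_2(0)=0$.

\smallskip
\noindent{\sc Claim 4.} \textit{The function $J_2$ has property~{\rm(B)}.}

\smallskip
Suppose that $J_2=g_1-g_2$ on an open ball, with $g_1,g_2$ convex and continuous. Put $g=g_1+g_2$, so that $g\pm J_2$ are convex. The ball contains a closed ball $a+2\mu B_X$ on which $g$ is Lipschitzian, with some constant $\Lambda_1$.

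Let $j\in I_m$ be so large that $\omega_m\le\mu$. Choose $s_j\in[0,\omega_m]$ with $\beta_j(e^*(a)+s_j)=1$. Put $l=\mu\|h_j\|$ and
$$z(t)=a+s_je+\mu y_j+t\frac{h_j}{\|h_j\|}\in a+2\mu B_X\quad(|t|\le l),\qquad\varphi=J_2\circ z,\qquad\zeta=g\circ z.$$
Since $e^*(z(t))=e^*(a)+s_j$, we can write
$$\varphi'(t)=\varphi_<'(t)+\eps_jr_j\sin\Big(\frac t{r_j}+\vartheta\Big)+\varphi_>'(t).$$
Here $\vartheta$ is a constant, and $\varphi_<$ and $\varphi_>$ collect the terms with indices $i<j$ and $i>j$.

Let $t$ be a point where the sine equals $1$, with $|t|+\pi r_j\le l$. By~\eqref{r},
$$|\Delta^2\varphi'(t;\pi r_j)|\ge4\eps_jr_j-M_j\pi^2r_j^2-4\sum_{i>j}2^{-i-2}\eps_jr_j\ge2\eps_jr_j.$$
So the variation of $\varphi'$ on $[t-\pi r_j,t+\pi r_j]$ is at least $2\eps_jr_j$. The interval $[-l/2,l/2]$ contains at least $l/(2\pi r_j)-2$ such intervals, and they do not overlap. As $l/r_j\ge\mu j$, this number is at least $l/(8r_j)$ for large $j$. Consequently, the variation of $\varphi'$ on $[-l/2,l/2]$ is at least $\eps_jl/4$.

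The functions $\zeta\pm\varphi$ are convex. Hence, for $0<t<l$, the difference of right derivatives $\zeta_+'(t)-\zeta_+'(-t)$ is at least the variation of $\varphi'$ on $[-t,t]$. Therefore
$$\Delta^2\zeta(0;l)=\int_0^l\big(\zeta_+'(t)-\zeta_+'(-t)\big)\,dt\ge\frac{\eps_jl^2}8.$$
Removing the shift $s_je$ changes this second difference by at most $4\Lambda_1\omega_m\le4\Lambda_1\eps_j^2\|h_j\|^2$. Thus
$$\Delta^2g(a+\mu y_j;\mu h_j)\ge\Big(\frac{\mu^2}8-4\Lambda_1\eps_j\Big)\eps_j\|h_j\|^2$$
for all large $j$. The function $G(u)=g(a+\mu u)$ then satisfies~\eqref{test}, contrary to Claim~1. Claim~4 is proved.

\medskip
Finally, put $J=J_1+J_2$. It has the required regularity, it is nonnegative, and its only zero in $E$ is the origin. Since $J\ge J_1$ and $\inf J=\inf J_1=0$, property~(A) passes from $J_1$ to $J$.

To check~(B), let $U$ be an open ball. As $\|h_i^*\|\ge1$ and $\delta_i\to0$, there are an index $i$ and an open ball $U'\subset U$ on which $|h_i^*|>\delta_i$. On $U'$ we have $J_1=Q+\sum_{j\le i}\eps_jA_j$. This function becomes convex after adding a large multiple of $\sum_{j\le i}(h_j^*)^2$, so it is d.c. If $J$ were d.c. on $U$, then $J_2=J-J_1$ would be d.c. on $U'$, contrary to Claim~4. $\hfill\Box$

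\medskip
If one keeps both the given norm and the coefficient $L/2$, the theorem of Thieu and Yen does not extend beyond Hilbert spaces, even in dimension two. The proof reduces this to an orthogonality criterion of a classical kind; see~\cite{Amir}.

\begin{theorem}\label{thm2}
Suppose that the norm of $X$ is not induced by an inner product. Then there are $x^*\in X^*$ with $\|x^*\|=1$ and a segment $Y$ such that condition~{\rm(c)} of Problem~{\rm1} holds for $J(x)=\frac12x^*(x)^2$ and $L=1$.
\end{theorem}

\noindent{\it Proof.} Assume that there are no such $x^*$ and $Y$. Let $Z\subset X$ be a two-dimensional subspace. Take a centered ellipse of least area containing $B_Z$, and use it as the unit disc of a Euclidean norm $|\cdot|\le\|\cdot\|$ on $Z$.

Let $u\in Z$ with $\|u\|=1$. By the Hahn--Banach theorem, there is $h\in Z$ with $\|h\|=1$ and $\|u+th\|\ge1$ for all $t\in\R$. Choose $x^*$ with $\|x^*\|=x^*(h)=1$. The function $\frac12(x^*)^2$ satisfies~\eqref{stable}. So Remark~\ref{rem2}, applied to $Y=[u,u+th]$, gives $\|u+th\|^2\ge1+t^2$ for all $t$. By homogeneity, the ellipse $\{su+th\mid s^2+t^2\le1\}$ contains $B_Z$. Its area is at most $\pi|u||h|\le\pi|u|$, and minimality forces $|u|=1$.

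Thus every two-dimensional subspace of $X$ is Euclidean. The parallelogram law then holds in $X$, a contradiction. $\hfill\Box$

\medskip
We can now answer Problem~1. Call $X$ \textit{2-smoothable} if it has an equivalent norm whose modulus of smoothness is at most $Ct^2$ for some $C>0$.

\begin{theorem}\label{thm3}
Let $X$ be a Banach space.
\begin{itemize}
\item[\rm(i)] Problem~{\rm1} has a solution in $X$ if and only if $X$ is 2-smoothable and its norm is not induced by an inner product.
\item[\rm(ii)] Some function satisfying~{\rm(a)} and~{\rm(b)} has no minimax penalty at all if and only if $X$ is 2-smoothable and not isomorphic to a Hilbert space.
\end{itemize}
\end{theorem}

\noindent{\it Proof.} We use three known facts. First, a Banach space carrying a nonzero $C^{1,1}$ function with bounded support is 2-smoothable. Second, a 2-smoothable space has an equivalent norm whose square $S$ is $C^{1,1}$. For both, see~\cite{FWZ} and~\cite[Chapters~IV and~V]{DGZ}. Third, a space that is both 2-smoothable and 2-convexifiable is isomorphic to a Hilbert space~\cite{FP,Kwapien}.

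Suppose that $J$ satisfies~(a) and~(b). Take a compactly supported $C^\infty$ function $\xi:\R\to\R$ with $\xi(J(0))=1$. Then $\xi\circ J$ is a nonzero $C^{1,1}$ function with bounded support, so $X$ is 2-smoothable. The remaining necessary conditions follow from Theorem~\ref{thm1}. In~(i), we use $N=\|\cdot\|$ and note that replacing $Y$ by its closure changes neither side of~\eqref{minimax}.

Conversely, let $X$ be 2-smoothable. For~(i), take $x^*$ and $Y$ from Theorem~\ref{thm2} and put $J_\lambda=\frac12(x^*)^2+\lambda S$ with $\lambda>0$. This function satisfies~(a) and~(b), and the Lipschitz constant of $J_\lambda'$ tends to $1$ as $\lambda\to0$. Since $J_\lambda\ge\frac12(x^*)^2$, $\inf J_\lambda=0$, and $Y$ is bounded, the strict minimax inequality persists for small $\lambda$.

For~(ii), the third fact shows that $X$ is not 2-convexifiable. Let $J$ be the function constructed in Theorem~\ref{thm1}. Then $J+S$ satisfies~(a) and~(b). It inherits~(A), because $J+S\ge J$ and $\inf(J+S)=0$. $\hfill\Box$

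\section{An Illustrative Example}\label{Sect-3}

The spaces $L_p$ exhibit both alternatives of Theorem~\ref{thm1}. They also show that, in general, the second derivative of a function as in~(A) cannot be required to be H\"older continuous with any prescribed exponent.

\begin{example}
Let $X=L_p[0,1]$ with its usual norm.

\smallskip
\noindent{\sc Claim 1.} \textit{Let $1<p\le2$ and $\lambda>0$. The function $\frac\lambda2\|\cdot\|^2$ is a minimax penalty for every $J$ with $1$-Lipschitzian derivative if and only if $\lambda\ge1/(p-1)$.}

\smallskip
The inequality $\|y+h\|^2+\|y-h\|^2\ge2\|y\|^2+2(p-1)\|h\|^2$ (see~\cite{BCL}) shows that $N=\sqrt\lambda\,\|\cdot\|$ satisfies~\eqref{N} when $\lambda\ge1/(p-1)$. So Theorem~\ref{thm1} applies.

Conversely, let $u\equiv1$, let $h$ equal $1$ on $[0,\frac12]$ and $-1$ elsewhere, and put $J(x)=\frac12\big(\int_0^1xh\big)^2$. The point $u$ minimizes the norm on $u+\R h$. Hence~\eqref{growth} gives
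$$t^2\le\lambda\big(\|u+th\|^2-1\big)=\lambda(p-1)t^2+o(t^2)\qquad(t\to0),$$
and so $\lambda\ge1/(p-1)$.

\medskip
For $2<p<\infty$, the space $X$ is 2-smoothable but not 2-convexifiable. Thus Problem~1 has a solution, and some $C^2$ function attaining its infimum has no minimax penalty. When $p$ is close to $2$, slightly more smoothness changes the situation.

\smallskip
\noindent{\sc Claim 2.} \textit{Let $0<\alpha\le1$ and $p=2+\alpha$. If $J$ is $C^2$, $J''$ is $\alpha$-H\"older continuous on $X$, and $J$ attains its infimum at $u$, then $J$ has a minimax penalty.}

\smallskip
We have $J'(u)=0$ and $J''(u)\ge0$. By Taylor's formula, for some $C>0$,
$$J(u+h)-J(u)\le R(h):=\tfrac12J''(u)(h,h)+C\|h\|^p\quad\text{for all }h\in X.$$
Clarkson's inequality gives $\Delta^2R(y;h)\ge2R(h)$. Also $R(h/2)\ge2^{-p}R(h)$. The function $\psi=2^{p-1}R$ is continuous, convex and coercive, so it has a minimizer $\bar y$ on any nonempty closed convex set $Y$. For $y\in Y$,
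$$\psi(y)-\psi(\bar y)\ge\Delta^2\psi\Big(\frac{y+\bar y}2;\frac{y-\bar y}2\Big)\ge R(y-\bar y)\ge J(u+y-\bar y)-J(u).$$
Hence $(u-\bar y,\bar y)$ is a saddle point of the function~\eqref{payoff} on $X\times Y$.
\end{example}

\section{Concluding Remarks}\label{Sect-4}

One geometric condition governs both the minimax theorem of Thieu and Yen and the d.c. decomposition behind its proof. In particular, property (Cdc) of~\cite{KKV} implies superreflexivity and passes to closed subspaces and finite direct sums. By the duality between convexity and smoothness of power type~2, both $X$ and $X^*$ have (Cdc) exactly when $X$ is isomorphic to a Hilbert space.

\medskip
On bounded sets, the function constructed in Theorem~\ref{thm1} is a uniform limit, together with its first two derivatives, of smooth functions of finitely many linear functionals. It is therefore sequentially weakly continuous and has a compact derivative. These common hypotheses of variational methods do not restore either conclusion.

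\medskip
We have not determined the Banach spaces in which every function with an $\alpha$-H\"older continuous second derivative and a global minimizer has a minimax penalty. Section~\ref{Sect-3} shows that they include spaces that are not 2-convexifiable.

\end{document}
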